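# How Much Inventory Does No-Regret Market Making Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A market maker who learns her spread online can earn almost as much as the best fixed spread on every price path, but her inventory may grow linearly in the horizon $T$. The existing remedy caps her inventory and weakens the benchmark by the same cap. This paper keeps the uncapped benchmark and finds the smallest cap under which it can still be matched. For a regret target $\epsilon$ above the usual cost of learning the spread, that cap is $\sigma\sqrt{2T\ln(T/\epsilon)}+O(\sqrt T)$. We determine the constant $\sigma$ exactly for every fee on market orders. Without a fee, $\sigma^2=B+1$, where $B$ is the widest quoting window in ticks, regardless of how much further the price can jump. The constant stops changing once the fee reaches $B+1$ ticks, and from there on our strategy uses only limit orders. The upper bound hedges a mixture of reference strategies with a portfolio that profits whenever they trade too fast. The matching lower bound uses a random market in which every order of the widest reference strategy breaks even.

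## 1 Introduction

A market maker earns the spread by selling into rising prices and buying into falling ones. A long trend therefore leaves her with a large position. Classical treatments of this inventory risk assume a stochastic price model (Avellaneda and Stoikov 2008).

Two model-free approaches are available. Abernethy and Kale (2013) attain regret $O(\sqrt{T\ln N})$ against the best of $N$ fixed-spread strategies, with inventory that can reach order $T$. Xue, Du, and Xu (2025) keep the inventory within a limit $R$ and attain regret of the same order, against reference strategies that obey the same limit. In their experiments, the capped strategies earn less on average than the uncapped ones, and they regard the loss on trendless paths as unavoidable.

This raises a question that neither guarantee answers. *How much inventory must a market maker be allowed to hold in order to keep up with strategies that have no limit at all?* Raising $R$ in the existing construction does not help, since we show that its regret against the uncapped benchmark is $\Omega(RT)$ until $R$ is linear in $T$. A different construction needs far less.

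**Theorem 1. (Informal)** *The least inventory limit that permits regret $\epsilon$ against the best uncapped strategy is $\sigma\sqrt{2T\ln(T/\epsilon)}+O(\sqrt T)$, for the constant $\sigma$ in equation (2). In particular, sublinear regret is possible if and only if the limit grows faster than $\sqrt T$ (see Theorems 8 and 11 and Corollary 12).*

| Strategy | Largest inventory | Regret against uncapped strategies |
|---|---|---|
| Abernethy and Kale (2013) | $\Theta(T)$ | $O(\sqrt{T\ln N})$ |
| Xue, Du, and Xu (2025), hard limit $R=o(T)$ | $R$ | $\Omega(RT)$ |
| This paper | $\sigma\sqrt{T\ln T}+O(\sqrt T)$ | $O(\sqrt{T\ln N})$ |

Table 1: Worst-case guarantees for fixed $N\ge2$. The constant $\sigma$ in the last row cannot be lowered.

### 1.1 Contributions

i) We give a deterministic strategy that retains the regret rate of Abernethy and Kale (2013), against their benchmark, while reducing the inventory from order $T$ to order $\sqrt{T\ln T}$. It simultaneously competes with every hard-constraint strategy whose limit is at least its own.

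ii) We prove a lower bound for all strategies, including randomized ones, with the same leading constant.

iii) We allow an arbitrary proportional fee on market orders, whereas both earlier algorithms rebalance with free market orders. The formula for $\sigma$ measures, in units of inventory, what the right to take liquidity is worth.

### 1.2 Related Literature

The trading model goes back to Chakraborty and Kearns (2011). They express the profit of a ladder of limit orders as a volume term minus a squared net price change. Abernethy and Kale (2013) extend this to windows of any size, and Xue, Du, and Xu (2025) introduce the hard-constraint strategies. To our knowledge, a capped learner has not been compared with an uncapped benchmark in this model, except experimentally.

The closest trade-off between regret and inventory is due to Maran, Restelli, and Stradi (2026), whose buyers and sellers have i.i.d. valuations. They obtain regret and inventory $\widetilde O(\sqrt T)$, and show that inventory $O(T^\beta)$ with $\beta<1/2$ forces regret $\Omega(T^{1-\beta})$. Their benchmark balances purchases and sales in expectation. Here prices are adversarial, the benchmark can accumulate a linear position, and both the logarithm and its coefficient are shown to be necessary. In the models of Cesa-Bianchi et al. (2025, 2026), trades are offset immediately and no inventory is carried.

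Several of our tools come from elsewhere. Following a trend at almost no risk with an exponential potential is familiar from Kapralov and Panigrahy (2011) and McMahan and Orabona (2014). Hedging under position limits is studied by Broadie, Cvitanić, and Soner (1998). That trading costs inflate the effective variance of a hedge is known from Leland (1985) and Kusuoka (1995). Our lower bound combines the shadow prices of Jouini and Kallal (1995) with the break-even condition for limit orders of Glosten (1994). The new step is to identify the effective variance of the window model, by a portfolio and a random market that match exactly.

## 2 The Model

### 2.1 The Market Trading Framework

We use the market of Xue, Du, and Xu (2025), with prices measured in ticks from the opening price. Thus $P_0=0$, $P_t\in\mathbb Z$, and $|P_t-P_{t-1}|\le\nabla$ for an integer $\nabla$. The horizon $T$ is known.

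At the end of period $t$, a strategy posts finitely many limit orders of arbitrary real sizes. In period $t+1$, sell orders priced at most $P_{t+1}$ and buy orders priced at least $P_{t+1}$ are filled at their limit prices. The rest are canceled. The strategy may then trade at $P_{t+1}$ with a market order.

We add a fee of $\kappa\in[0,\infty]$ ticks per share on market orders. The original model is $\kappa=0$, and $\kappa=\infty$ forbids market orders.

The inventory $H_t$ and cash $C_t$ start at zero, and the total value is $V_t=C_t+H_tP_t$. No trade is made at a price better than the closing price of its period, so

$$V_{t+1}-V_t\le H_t(P_{t+1}-P_t).\tag{1}$$

The original model confines prices to a finite grid, although its regret bounds do not depend on the grid's width. Our upper bound holds on every grid. Our lower bound for an inventory limit $I$ uses only prices within $I+O(\sqrt T)$ of the opening price.

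### 2.2 Reference Strategies

The *hard-constraint strategy* $S(b,R)$ keeps a window $[a_t,a_t+b]$, with $a_0=0$. In each period, the window moves by the least amount needed to contain the price. The strategy offers to buy one share at each of the $R-H_t$ prices just below the window, and to sell one share at each of the $R+H_t$ prices just above it.

We allow $R\in\{1,2,\dots\}\cup\{\infty\}$. The *uncapped strategy* $S(b)=S(b,\infty)$ is the strategy of Abernethy and Kale (2013).

The window size ranges over a set $\mathbb B$ of $N$ positive integers. We write $B=\max\mathbb B$ and assume $B<\nabla$.

### 2.3 The Regret and Capacity of Adaptive Strategies

The regret of a strategy $\mathcal A$ against the class with limit $R$ is

$$reg_R(\mathcal A)=\max_{b\in\mathbb B}V_T(b,R)-V_T^{\mathcal A}.$$

We say that $\mathcal A$ has *capacity* $I$ if $|H_t^{\mathcal A}|\le I$ always holds. Let $I^\star(T,\epsilon,R)$ be the infimum of the capacities of strategies, possibly randomized, whose expected $reg_R$ is at most $\epsilon$ on every price path.

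The following constants are used throughout:

$$s=B+1,\qquad \bar\kappa=\min\{\kappa,s\},\qquad q=\frac{\bar\kappa}{1+\bar\kappa},$$

$$d=\frac{1-q}{1-q^\nabla},\qquad \beta=\frac{q^{\nabla-B}-q^\nabla}{1-q^\nabla},\qquad u=\frac{\beta}{s+1},\qquad \rho=d+u.$$

We take $0^0=1$. Since $0\le u\le\beta\le1-d$, we have $0<\rho\le1$. Define

$$\sigma^2=\frac s\rho=\frac{(B+1)(B+2)(1-q^\nabla)}{(B+2)(1-q)+q^{\nabla-B}-q^\nabla},\qquad \Lambda(T,\epsilon)=\sigma\sqrt{2T\ln\frac T\epsilon}.\tag{2}$$

For $\kappa=0$ this gives $\sigma^2=B+1$. For a general fee, $\sigma^2\to(B+1)(1+\bar\kappa)$ as $\nabla\to\infty$.

**Convention.** The parameters $\mathbb B,\nabla,\kappa$ are fixed, $1\le\epsilon\le T$, and $T$ is sufficiently large. The threshold on $T$ and all unspecified constants depend only on $\mathbb B,\nabla,\kappa$.

## 3 The Bounds of Gains

This section bounds what a reference strategy can earn, and what can be earned from its trading speed. Complete proofs of all results are in the appendix.

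### 3.1 Reference Strategies

Split each price move into single ticks. A rule that trades at the new price after each tick is *passive* if it never buys on an uptick and never sells on a downtick.

A passive rule can be implemented exactly by limit orders. At the end of each period, simulate $\nabla$ upticks and, separately, $\nabla$ downticks, and post the resulting trades. Each $S(b,R)$ is a passive rule. It trades one share whenever a tick moves its window, unless that trade would violate its limit.

The next lemma restates structural facts of Abernethy and Kale (2013) in the form we need.

**Lemma 2.** *For $S(b)$, let $x(b)=P+H(b)$, and let $G(b)$ be $b+1$ times the number of shares sold so far. After every tick, $0\le x(b)\le b$ and*

$$V(b)=G(b)+\tfrac12x(b)\big(x(b)+1\big)-\tfrac12P(P+1).$$

*Whenever $S(B)$ trades, every $S(b)$ with $b\in\mathbb B$ makes the same trade.*

The adaptive hard-constraint strategies of Xue, Du, and Xu (2025) hold a weighted average of the reference inventories. No such strategy can match the uncapped benchmark with a sublinear limit.

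**Proposition 3.** *Let $T$ be even and $1\le R\le\nabla T/16$. If $H_t^{\mathcal A}$ always lies in the convex hull of $\{H_t(b,R):b\in\mathbb B\}$, then $reg_\infty(\mathcal A)\ge R\nabla T/4$ on some path.*

On the other hand, a market maker who is far enough ahead can safely stop trading.

**Lemma 4.** *For every $S(b,R)$, every $t\le T$, and every real $h$ with $|h|\le R$,*

$$V_T(b,R)-V_t(b,R)\le h(P_T-P_t)+\tfrac12\big(|H_t(b,R)-h|+B\big)^2+s\nabla T.$$

Our task is thus to build a lead of order $T$ before the inventory becomes large, while risking only $\epsilon$.

### 3.2 The Timing Portfolio

Call a period *active* if $S(B)$ trades in it, and *idle* otherwise. For the $i$th active period, define:

- $\xi_i=+1$ if $S(B)$ sells, and $\xi_i=-1$ if it buys.
- $r_i=1$ if $\xi_i\ne\xi_{i-1}$, and $r_i=0$ otherwise.
- $k_i$ as the number of shares that $S(B)$ trades.
- $X_i$ as the closing price, and $z_i$ as the closing value of $-H(B)$.
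- $\nu_i=2$ if the period immediately follows an idle period, and $\nu_i=1$ otherwise.

Set $\xi_0=-1$ and $X_0=z_0=0$. Let $\tau_i=\nu_1+\dots+\nu_i$, so that $\tau_i\le T$.

The $j$th trade of active period $i$ is at the price $X_{i-1}+\xi_i(Br_i+j)$. Hence

$$X_i=X_{i-1}+\xi_i(Br_i+k_i),\qquad z_i=z_{i-1}+\xi_ik_i,\qquad X_i-\tfrac B2=z_i+\xi_i\tfrac B2.\tag{3}$$

Let $c_i=\nabla-B$ if $r_i=\nu_i=1$, and $c_i=\nabla$ otherwise. A period with $\nu_i=1$ opens at $X_{i-1}$, so $k_i\le c_i$ in all cases. Note that $c_i$ is determined by the past and the direction of the move. Finally, put

$$u_{c,j}=\rho-dq^{c-j}\in[u,\rho]\qquad(1\le j\le c).$$

**Lemma 5.** *In every active period,*

$$u\big(1-(s+1)r_i\big)+\sum_{j=1}^{k_i-1}u_{c_i,j}-\bar\kappa\,(u_{c_i,k_i}-u)\ \ge\ \rho k_i-\nu_i.$$

The left side is the gain of a portfolio that holds $\xi_iu_{c_i,j}$ shares after the $j$th trade, and cuts back to $\xi_iu$ at the close for $\bar\kappa$ per share. When $\kappa=0$, adding it to $S(B)$ simply postpones the first trade of the period to the closing price, which earns $k_i-1$.

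**Why is the effective variance not $\nabla^2$?** A trend follower who trades at the prices of $S(B)$ pays for $s$ units of variance per trade. By Lemma 5, trades in excess of $1/\rho$ per period generate an offsetting profit. Only $s/\rho=\sigma^2$ units per period remain to be paid for.

## 4 The Regret Bounds of Adaptive Strategies

### 4.1 The Adaptive Strategy

Our strategy is the sum of a mixture, which learns the spread, and a hedge, which builds the lead required by Lemma 4.

**The mixture.** After every tick, the mixture holds $\sum_bw(b)H(b)$ shares, where

$$w(b)\propto e^{\eta G(b)},\qquad \eta=\sqrt{\ln N/T}.$$

The weights change only when some reference strategy sells. This lets the rebalancing be absorbed into that sale.

**Lemma 6.** *The mixture is passive, and it trades at least half a share whenever $S(B)$ trades. There is a constant $K_0$ such that its value is at least $\max_bV_t(b)-K_0\sqrt{T\ln N}$ for every $t\le T$.*

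**The hedge.** Set

$$\alpha=\frac1{4(s+2)},\qquad \ell=1+\ln\frac{\sigma^2T}{\epsilon},\qquad \lambda=\sqrt{\frac{2\ell}{\sigma^2T}},\qquad \omega=\frac{\lambda\sigma^2}2+\frac1{\sqrt T},$$

and let $m(\tau)=\ell/\lambda+\omega\tau$. Define

$$\Psi(y)=\frac\alpha\lambda\int_{-\infty}^y\ln(1+e^{\lambda v})\,dv,\qquad U(z,\tau)=\Psi\big(z-m(\tau)\big)+\Psi\big(-z-m(\tau)\big).$$

This potential grows exponentially up to the moving boundary $\pm m(\tau)$ and quadratically beyond it. Write $U_i,D_i,\Gamma_i$ for the values of $U,U_z,U_{zz}$ at $(z_i,\tau_i)$. The hedge uses the positions

$$g_{i,j}=D_{i-1}+\xi_i\Gamma_{i-1}\Big(j+\frac{\sigma^2}2u_{c_i,j}\Big),\qquad \bar g_i=D_{i-1}+\xi_i\Gamma_{i-1}\Big(k_i+\frac{\sigma^2}2u\Big).\tag{4}$$

Each is the linearized slope of $U$ plus a multiple of the timing portfolio.

**Algorithm 1: The adaptive strategy**

1. Let $Z=m(T)+4\sqrt{s\nabla T/\alpha}$. Start the mixture and the hedge with no cash or inventory.
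2. At the $j$th trade of $S(B)$ in active period $i$, move the hedge to the position $g_{i,j}$.
3. Implement the combined tick trades of the mixture and the hedge by limit orders.
4. If $\kappa<s$, close active period $i$ with a market order that moves the hedge to $\bar g_i$. If $\kappa\ge s$, send no market order.
5. After the first active period with $|z_i|\ge Z$, stop trading and hold the inventory until time $T$.

**Lemma 7.** *Until trading stops, each tick trade of the hedge is at most half a share. At the end of any period by which $i$ active periods have occurred, its position is within $1$ of $D_i$, and its value net of fees is at least $U_i/2-\epsilon$.*

The hedge makes tick trades only when $S(B)$ trades. By Lemmas 6 and 7, the combined rule is therefore passive, and Step 3 is feasible.

### 4.2 The Regret Bounds

**Theorem 8.** *For every $\kappa\in[0,\infty]$, Algorithm 1 has capacity $I=Z+2\nabla=\Lambda(T,\epsilon)+O(\sqrt T)$. On every price path and for every $R\ge I$, including $R=\infty$, it satisfies*

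$$reg_R\le\epsilon+K_0\sqrt{T\ln N}.$$

## 5 The Lower Bound

We construct a random market in which $S(B)$ breaks even and no strategy does better. If the price wanders beyond the learner's capacity, we bring it partway back, and $S(B)$ profits from its larger position.

The market has a state $(P_t,\xi_t,\theta_t)$ that starts at $(0,-1,0)$. Its *shadow price* is $\tilde P_t=P_t-\xi_t\theta_t$.

**Algorithm 2: One step of the random market**

1. Draw $r\in\{0,1\}$ with $\Pr[r=1]=(1+\theta_t)/(s+1)$. Set $\xi_{t+1}=(-1)^r\xi_t$.
2. Let $c=\nabla-Br$. Draw $k\in\{1,\dots,c\}$ with $\Pr[k\ge j]=q^{j-1}$ for $1\le j\le c$.
3. Set $P_{t+1}=P_t+\xi_{t+1}(Br+k)$ and $\theta_{t+1}=\bar\kappa\,\mathbf 1\{k<c\}$.

A *settlement step* is the same step with $c=1$. It moves the price by at most $s$ and ends with $\tilde P=P$.

**Lemma 9.** *Under either kind of step, $\tilde P_t$ is a martingale. The process $C_t+H_t\tilde P_t$ is a martingale for $S(B)$ and a supermartingale for every deterministic strategy.*

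**Lemma 10.** *There is a constant $K_1$ such that, after a sufficiently large number $n$ of steps of Algorithm 2,*

$$\Pr[\tilde P_n\ge y]\ge\exp\Big(-\frac{(y+K_1\sqrt n)^2}{2\sigma^2n}\Big)\qquad\text{for all }0\le y\le\sqrt n\ln n.$$

The variance in Lemma 10 is the one that the timing portfolio produced, so the two bounds meet.

**Theorem 11.** *There is a constant $K$ with the following property. For every $R\le\infty$, every possibly randomized strategy with capacity*

$$I\le\min\{R,\Lambda(T,\epsilon)\}-K\sqrt T$$

*has expected $reg_R$ at least $2\epsilon$ on some price path.*

**Corollary 12.** *There is a constant $K'$ such that, for $2+K'\sqrt{T\ln N}\le\epsilon\le T$:*

*(a) For every fee $\kappa$, we have $I^\star(T,\epsilon,\infty)=\Lambda(T,\epsilon)+O(\sqrt T)$.*

*(b) For $\kappa=0$ and every $R\le\infty$,*

$$I^\star(T,\epsilon,R)=\min\Big\{R,\sqrt{2(B+1)T\ln(T/\epsilon)}\Big\}+O(\sqrt T).$$

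*Moreover, for every fee, capacities $I_T$ permit worst-case $reg_\infty=o(T)$ if and only if $I_T/\sqrt T\to\infty$.*

For example, the experiments of Xue, Du, and Xu (2025) have $B=20$. With free market orders, $\sigma=\sqrt{21}\approx4.6$. With limit orders alone and large $\nabla$, $\sigma\approx\sqrt{21\cdot22}\approx21.5$.

## 6 Conclusions

An inventory cap need not weaken the benchmark. A cap of $\sigma\sqrt{T\ln T}+O(\sqrt T)$ preserves regret of order $\sqrt T$, and no smaller leading constant does. A cap of order $\sqrt T$ or less costs a constant amount per period in the worst case, whatever the strategy. In that regime, the loss of profit noted by Xue, Du, and Xu (2025) is provably unavoidable.

Our results are asymptotic, and the $O(\sqrt T)$ term may dominate at practical horizons. Its exact size remains open. So do the constant in the boundary case $B=\nabla$ and the best inventory bound when the horizon is unknown.

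## Appendix

For a rule that trades at the new price after each tick, the gain on a tick is $H\Delta P$, where $H$ is the inventory before the tick.

### A Proofs for Section 3

**Proof of Lemma 2.** The uncapped strategy sells one share when its window moves up and buys one when it moves down. Thus $H(b)=-a$, and $x=P-a\in[0,b]$. Consider the change in the right side of the claimed identity, with $x$ and $P$ taken before the tick.

- An uptick with $x<b$ changes it by $(x+1)-(P+1)$.
- An uptick with $x=b$ changes it by $(b+1)-(P+1)$.
- A downtick changes it by $P-x$, whether or not $x=0$.

In each case the change is $H\Delta P$, which proves the identity.

The inequalities $x(b)\le x(B)$ and $b-x(b)\le B-x(B)$ hold initially and are preserved by each tick. So if the price is at an edge of the window of $S(B)$, it is at the same edge of every window. ∎

**Proof of Proposition 3.** Let the price rise by $\nabla$ per period for $T/2$ periods, and then fall back at the same rate. Since $P_T=0$, Lemma 2 gives $V_T(b)\ge0$.

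After the first $\lceil(2R+B)/\nabla\rceil\le T/8+2$ periods of either leg, every $S(b,R)$ holds $R$ shares against the move, and so does $\mathcal A$. By (1), $\mathcal A$ gains at most $R\nabla$ in each of these initial periods and at most $-R\nabla$ in each other period. Hence

$$V_T^{\mathcal A}\le-R\nabla(T/2-8)\le-R\nabla T/4.\qquad∎$$

**Proof of Lemma 4.** Let $y=H-h$, let $x=P-a\in[0,b]$, and put $\Phi=\frac12y^2-xy$. The gain on a tick exceeds $h\Delta P$ by $y\Delta P$. There are three cases.

- The window does not move. Then $\Delta x=\Delta P$ and $\Delta y=0$, so $y\Delta P+\Delta\Phi=0$.
- The window moves and the strategy trades. Then $\Delta x=0$ and $\Delta y=-\Delta P$, so $y\Delta P+\Delta\Phi=\frac12+x\Delta P\le s$.
- The window moves and the limit blocks the trade. Then $\Delta\Phi=0$ and $H=-R\Delta P$, so $y\Delta P\le0$ because $|h|\le R$.

Sum over the at most $\nabla T$ remaining ticks, and use $\Phi_T\ge-B^2/2$ and $\Phi_t\le\frac12y_t^2+B|y_t|$. ∎

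**Proof of Lemma 5.** Fix $c$, and let $F(k)=\sum_{j<k}u_{c,j}-\bar\kappa(u_{c,k}-u)$. Since $\bar\kappa(1-q)=q$, for $k<c$ we have

$$F(k+1)-F(k)=\rho-dq^{c-k}+\bar\kappa d(1-q)q^{c-k-1}=\rho.$$

Since $u_{c,c}=u$, we also have $F(c)=\rho c-u-\frac{1-q^c}{1-q^\nabla}$. The left side in the lemma therefore equals

$$\rho k_i-\beta r_i-\frac{1-q^{c_i}}{1-q^\nabla}.$$

If $c_i=\nabla-B$, then $r_i=1$ and the fraction is $1-\beta$, so the expression is $\rho k_i-1$. If $c_i=\nabla$, the expression is $\rho k_i-1-\beta r_i$. In that case $r_i=1$ implies $\nu_i=2$, and $\beta\le1$ completes the proof. ∎

### B Proofs for Section 4

**Proof of Lemma 6.** If $N=1$, the mixture is $S(B)$ and there is nothing to prove. Let $N\ge2$. On a given tick, let $\bar w$ be the total prior weight of the strategies that trade.

On a downtick, the weights do not change, and the mixture buys $\bar w$ shares.

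On an uptick, the total unnormalized weight grows by at most $\bar w(e^{\eta s}-1)$. The new weights $w'$ thus satisfy

$$\|w'-w\|_1\le2\bar w(e^{\eta s}-1)=O(\eta\bar w).$$

The inventory changes by $-\bar w+\sum_b(w'(b)-w(b))H'(b)$, where the new inventories $H'(b)$ differ from one another by at most $B$. The sum is at most $B\|w'-w\|_1\le\bar w/2$ in absolute value, so the mixture sells at least $\bar w/2$ shares. When $S(B)$ trades, $\bar w=1$ by Lemma 2. This proves the first sentence.

For the value, put $\chi(b)=x(b)(x(b)+1)/2\in[0,s^2]$. The mixture gains $\langle w,\Delta V\rangle$ on each tick. By Lemma 2, its shortfall against $S(b)$ is

$$\Big[G(b)-\sum\langle w,\Delta G\rangle\Big]+\Big[\chi(b)-\sum\langle w,\Delta\chi\rangle\Big],$$

where the sums run over at most $\nabla T$ ticks.

Exponential weights with gains in $[0,s]$ has regret at most $\ln N/\eta+\eta s^2n/8$ after $n$ rounds (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). This bounds the first bracket. Summation by parts bounds the second by $s^2(1+\sum\|\Delta w\|_1)=O(1+\eta T)$. Both bounds are $O(\sqrt{T\ln N})$. ∎

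**Proof of Lemma 7.**

*Step 1: the potential.* We have $\Psi''(y)=\alpha e^{\lambda y}/(1+e^{\lambda y})$. Using $v/(1+v)\le\ln(1+v)\le v$ and integrating from $-\infty$ gives

$$0<\Psi''\le\alpha,\qquad 0\le\Psi'''\le\lambda\Psi'',\qquad \Psi''\le\lambda\Psi'\le\lambda^2\Psi\le\alpha e^{\lambda y},\qquad (\Psi')^2\le2\alpha\Psi.$$

It follows that

$$|U_z|\le\lambda U,\qquad U_z^2\le2\alpha U,\qquad 0<U_{zz}\le\min\{2\alpha,\lambda^2U\},\tag{5}$$

$$|U_{z\tau}|\le\omega U_{zz},\qquad U_\tau\le-\frac\omega\lambda U_{zz}.\tag{6}$$

Uniformly in $\epsilon\in[1,T]$, we have $\omega=O(\lambda)$ and $\lambda^2\sqrt T\to0$. Both $\ln\Psi$ and $\ln\Psi''$ are $\lambda$-Lipschitz. So a bounded change in $(z,\tau)$ multiplies $U$ and $U_{zz}$ by $1+O(\lambda)$. In particular,

$$\Gamma_i=(1+O(\lambda))\Gamma_{i-1},\qquad D_i=D_{i-1}+\xi_ik_i\Gamma_{i-1}+O(\lambda\Gamma_{i-1}).$$

For $i\ge1$, this gives

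$$\bar g_i=D_i+\xi_i\Gamma_i\frac{\sigma^2}2u+O(\lambda\Gamma_i).\tag{7}$$

The same formula holds for $g_{i,k_i}$, with $u_{c_i,k_i}$ in place of $u$. Put $\bar g_0=0$. Since $D_0=0$, equation (7) holds for $i=0$ with error $O(\Gamma_0)$.

*Step 2: positions and trade sizes.* Recall that $0\le\sigma^2u\le\sigma^2u_{c,j}\le s$. By (7), the position carried out of active period $i$ is within $\Gamma_i(s/2+O(\lambda))\le1$ of $D_i$. The initial position equals $D_0$. By (4), each tick trade in active period $i+1$ is then at most

$$\Gamma_i(s+1+O(\lambda))\le2\alpha(s+2)=\tfrac12.$$

*Step 3: accounting.* Let $W_0=0$. For $i\ge1$, let $W_i$ be the value of the hedge at the price $X_i$, before any market order in that period, minus $\bar\kappa|g_{i,k_i}-\bar g_i|$.

We claim that at every later price $P$, up to and including the next trade of $S(B)$,

$$\text{value of the hedge}\ \ge\ W_i+\bar g_i(P-X_i).\tag{8}$$

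If $\kappa<s$ or $i=0$, this holds with equality. Otherwise $\bar\kappa=s$, and the hedge keeps the excess $g_{i,k_i}-\bar g_i$, which is zero or has the sign of $\xi_i$. Since $\xi_i(P-X_i)\ge-s$, the excess loses at most the $s$ per share already deducted. This proves (8).

*Step 4: one active period.* Abbreviate $D=D_{i-1}$, $\Gamma=\Gamma_{i-1}$, and $k=k_i$. By (8),

$$W_i-W_{i-1}\ge\bar g_{i-1}\xi_i(Br_i+1)+\xi_i\sum_{j<k}g_{i,j}-\bar\kappa\Gamma\frac{\sigma^2}2(u_{c_i,k}-u).$$

Substitute (4) and (7), and note that $\xi_{i-1}\xi_i(Br_i+1)=1-(s+1)r_i$. The coefficient of $\Gamma\sigma^2/2$ is then exactly the left side in Lemma 5. Since $k(k-1)+\sigma^2\rho k=k(k+B)$, for $i\ge2$ we obtain

$$W_i-W_{i-1}\ge D(X_i-X_{i-1})+\frac\Gamma2\big[k(k+B)-\sigma^2\nu_i\big]-O(\lambda\Gamma).\tag{9}$$

For $i=1$ there is an additional error $O(\Gamma_0)=O(\lambda^2U_0)$.

Now let $Y_i=X_i-B/2$. By (3), we have $|Y_i-z_{i-1}|=k+B/2$ and $|Y_{i-1}-z_{i-1}|=B/2$. Expand $U(\cdot,\tau_{i-1})$ around $z_{i-1}$, and use (6) for the change in $\tau$. This gives

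$$U(Y_i,\tau_i)-U(Y_{i-1},\tau_{i-1})\le D(X_i-X_{i-1})+\frac\Gamma2k(k+B)-\frac\omega\lambda\nu_i\Gamma+O(\lambda\Gamma).\tag{10}$$

We have $\omega/\lambda=\sigma^2/2+1/(\lambda\sqrt T)$. Because $\lambda^2\sqrt T\to0$, the term $1/(\lambda\sqrt T)$ dominates the $O(\lambda)$ errors. So the right side of (9) is at least that of (10). Summing over active periods,

$$W_i\ge U(Y_i,\tau_i)-U(Y_0,0)-O(\lambda^2U_0).$$

*Step 5: the value.* Until the next active period, $|P-X_i|\le B$. Also $|\bar g_i|=O(\lambda U_i)$ by (5) and (7). By (8), the value of the hedge is at least

$$(1-O(\lambda))U_i-(1+O(\lambda))U_0\ge U_i/2-2U_0.$$

Finally, $U_0=2\Psi(-\ell/\lambda)\le2\alpha e^{-\ell}/\lambda^2=\alpha\epsilon/(e\ell)\le\epsilon/2$. ∎

**Proof of Theorem 8.** We have $m(T)=\sigma\sqrt{2T\ell}+\sqrt T$ and $\ell=\ln(T/\epsilon)+O(1)$. Hence $I=\Lambda(T,\epsilon)+O(\sqrt T)$.

*Capacity.* Until trading stops, $|z_i|\le Z+\nabla$. Since $U$ is even in $z$ and $0<U_{zz}\le1$, the slope $D_i$ lies between $0$ and $z_i$. The mixture's inventory is within $B$ of $-z_i$, and the hedge's is within $1$ of $D_i$. Therefore

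$$|H^{\mathcal A}|\le|z_i|+B+1\le I.$$

Likewise $|H(b)|\le I$ during this time. So for $R\ge I$, the strategy $S(b,R)$ coincides with $S(b)$ until trading stops.

*Regret.* By Lemmas 6 and 7, at every time $t$ up to the stop,

$$V_t(b,R)-V_t^{\mathcal A}\le K_0\sqrt{T\ln N}+\epsilon-U_i/2.$$

If trading never stops, we are done.

Suppose it stops at time $t$ with inventory $h$. Then $|h|\le R$ and $|H_t(b,R)-h|\le|D_i|+B+1$. By Lemma 4, (5), and $\alpha\le1/16$, the regret grows afterward by at most

$$D_i^2+(2B+1)^2+s\nabla T\le U_i/8+(2B+1)^2+s\nabla T.$$

For $y\ge0$ we have $\Psi''(y)\ge\alpha/2$, so $\Psi(y)\ge\alpha y^2/4$. Since $|z_i|-m(\tau_i)\ge4\sqrt{s\nabla T/\alpha}$, it follows that $U_i\ge4s\nabla T$. The growth in regret is thus at most $U_i/2$, which the lead covers. ∎

### C Proofs for Section 5

Write $E_t$ for the expectation given the first $t$ steps.

**Proof of Lemma 9.** By induction, $P_t$ is at the top of the window of $S(B)$ if $\xi_t=1$, and at the bottom if $\xi_t=-1$. The two best quotes of $S(B)$ are therefore $P_t+\xi_t$ and $P_t-s\xi_t$. Call the larger one $p^+$ and the smaller one $p^-$.

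For $1\le j\le c$, we claim that

$$E_t\big[(k-\theta_{t+1}-j)\mathbf 1\{k\ge j\}\mid r\big]=0.\tag{11}$$

This is clear for $j=c$. Passing from $j+1$ to $j$ adds $q^j-\bar\kappa(1-q)q^{j-1}=0$, which proves the claim.

Equation (11) says that, given that any particular order of $S(B)$ is filled, the mean of $\tilde P_{t+1}$ is the price of that order. Taking $j=1$ gives

$$E_t\tilde P_{t+1}=P_t+\xi_t\big(1-(s+1)\Pr[r=1]\big)=\tilde P_t.$$

So $\tilde P$ is a martingale, and so is $C_t+H_t\tilde P_t$ for $S(B)$.

For a general strategy, a unit sell order at the price $p$ contributes

$$E_t\big[(p-\tilde P_{t+1})\mathbf 1\{P_{t+1}\ge p\}\big]$$

to the expected change in $C+H\tilde P$. By (11), this contribution equals:

- $0$, if $p\ge p^+$;
- $(p-p^+)\Pr[P_{t+1}\ge p^+]$, if $p^-<p<p^+$;
- $p-\tilde P_t-\Pr[P_{t+1}\le p-1]$, if $p\le p^-$.

All three are nonpositive, since $\tilde P_t\ge p^-$. Buy orders are symmetric. A market order cannot increase $C+H\tilde P$, because $|\tilde P-P|\le\kappa$. ∎

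**Proof of Lemma 10.**

*The variance.* Reveal one step in stages. The draw of $r$ moves the conditional mean of $\tilde P_{t+1}$ to one of the two best quotes. They lie on opposite sides of $\tilde P_t$, at distances $1+\theta_t$ and $s-\theta_t$. This stage has variance $f(\theta_t)$, where $f(\theta)=(1+\theta)(s-\theta)$.

Next, generate $k$ by coin flips that continue with probability $q$. Each flip moves the conditional mean by $\xi_{t+1}$ or by $-\bar\kappa\xi_{t+1}$, with mean zero and variance $\bar\kappa$. There are $k-1+\mathbf 1\{k<c\}$ flips.

By (11), $E_tk=1+E_t\theta_{t+1}$. Also $\bar\kappa\theta_{t+1}=\theta_{t+1}^2$. So the flips contribute total variance $E_t[\theta_{t+1}^2+\theta_{t+1}]$. Since $f(\theta)+\theta^2+\theta=s(1+\theta)$, we obtain

$$E_t\big[(\Delta\tilde P)^2+f(\theta_{t+1})-f(\theta_t)\big]=s\,E_tk.\tag{12}$$

We also have $d\,E_t[k\mid r]=(1-q^c)/(1-q^\nabla)=1-\beta r$, and hence $d\,E_tk=1-u(1+\theta_t)$. Adding $u\,E_tk=u(1+E_t\theta_{t+1})$ gives

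$$\rho\,E_tk=1+u(E_t\theta_{t+1}-\theta_t).$$

Substitute this into (12). With the bounded function $\phi(\theta)=f(\theta)-\sigma^2u\theta$, the result is

$$E_t\big[(\Delta\tilde P)^2+\Delta\phi\big]=\sigma^2.$$

*The tail.* The increments are bounded and $E_t\Delta\tilde P=0$. So, uniformly in the state and in $|\mu|\le1$,

$$E_t\exp\big(\mu\Delta\tilde P+\tfrac12\mu^2\Delta\phi\big)=\exp\big(\tfrac12\sigma^2\mu^2+O(|\mu|^3)\big).$$

Iterating over $n$ steps yields

$$\ln Ee^{\mu\tilde P_n}=\tfrac12n\sigma^2\mu^2+O(1)\qquad(|\mu|\le n^{-1/3}).\tag{13}$$

For $0\le\mu\le\frac12n^{-1/3}$, let $Q$ be the law with density proportional to $e^{\mu\tilde P_n}$. Applying (13) at $\mu$ and at $\mu\pm n^{-1/2}$ shows that

$$E_Q\exp\big(\pm(\tilde P_n-n\sigma^2\mu)/\sqrt n\big)=O(1).$$

By Markov's inequality, there is a constant $K_2$ such that $|\tilde P_n-n\sigma^2\mu|\le K_2\sqrt n$ with $Q$-probability at least $1/2$.

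Choose $\mu$ so that $n\sigma^2\mu=y+K_2\sqrt n$. This lies in the allowed range for large $n$. Changing measure back on that event gives

$$\Pr[\tilde P_n\ge y]\ge\exp\big(-\tfrac12n\sigma^2\mu^2-K_2\mu\sqrt n-O(1)\big)\ge\exp\Big(-\frac{(y+2K_2\sqrt n)^2}{2\sigma^2n}-O(1)\Big).$$

A large enough $K_1$ absorbs the $O(1)$ term. ∎

**Proof of Theorem 11.** Let $L=\lceil2\sqrt T\rceil$, $n=T-L-1$, and $y=I+L+2s$. Generate a price path as follows.

1. Run Algorithm 2 until $|P_t|\ge y$ or $t=n$. Let $\mathcal E$ be the event that $|P_t|\ge y$ at that time.
2. Make one settlement step.
3. On $\mathcal E$, move the price one tick toward zero in each of the next $L$ periods.
4. Keep the price constant until time $T$.

On all these paths, $|P|\le y+2\nabla$. So $|H(B)|\le y+3\nabla\le R$ if $K$ is large, and $S(B,R)$ coincides with $S(B)$.

Fix a deterministic strategy of capacity $I$. After the settlement step, $\tilde P=P$. By Lemma 9 and optional stopping, $E[V(B)-V^{\mathcal A}]\ge0$ at that time.

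On $\mathcal E$, the third phase starts with $|P|\ge I+L+s$. By Lemma 2, after $j$ of its ticks, $S(B)$ holds at least $I+L-j$ shares in the direction of the move. By (1), the learner gains at most $I$ per period. The regret therefore grows by at least $L(L+1)/2\ge2T$ in this phase. It cannot decrease in the fourth phase. Hence

$$E[reg_R]\ge2T\Pr[\mathcal E].$$

For the unstopped process, $\tilde P_n\ge y+s$ implies $P_n\ge y$, and hence implies $\mathcal E$. If $K$ is large, then

$$y+s+K_1\sqrt n\le\Lambda(T,\epsilon)-\sqrt T\le\Lambda(T,\epsilon)\sqrt{n/T}.$$

The second inequality holds because $\Lambda(T,\epsilon)(1-\sqrt{n/T})=O(\sqrt{\ln T})$. Lemma 10 now gives $\Pr[\mathcal E]\ge\epsilon/T$, so $E[reg_R]\ge2\epsilon$.

The path distribution has finite support and depends on the strategy only through $I$. Averaging over the strategy's internal randomness proves the randomized case. ∎

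**Proof of Corollary 12.** Theorem 11 gives the lower bounds in (a) and (b). Take $K'=\max\{2K_0,14\nabla^2\}$, and run Algorithm 1 with $\epsilon/2$ in place of $\epsilon$. Its capacity is $I=\Lambda(T,\epsilon)+O(\sqrt T)$, and its regret is at most $\epsilon$ for all $R\ge I$. This proves (a), and it proves (b) when $R\ge I$.

For $R<I$ and $\kappa=0$, we use Theorem 11 of Xue, Du, and Xu (2025). It provides a strategy of capacity $R$ with $reg_R\le c^h\sqrt{T\ln N}$, where, in tick units,

$$c^h=9\nabla(B-\min\mathbb B)+5\min\{2R\nabla,\nabla^2\}\le14\nabla^2.$$

This completes (b).

For the last statement, suppose $I_T/\sqrt T\to\infty$. Applying Theorem 8 with $\epsilon/T\to0$ sufficiently slowly gives regret $o(T)$ within capacity $I_T$. If instead $I_T/\sqrt T$ is bounded along a subsequence, Theorem 11 applies along that subsequence with $\epsilon$ a fixed positive fraction of $T$. ∎
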